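# The Communication Complexity of Vertical Federated $k$-Means with a Dominant Party

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Li, Sun and Zhao showed that $k$-means on vertically partitioned data needs only sublinear communication when one party sees every squared pairwise distance up to a factor $\tau$. Their bound grows as $k^2\tau/\varepsilon^2$. We determine how far it can be improved, and find that the answer depends on the number $r$ of features held by that party. For $\varepsilon\le1$ and $k$ above an absolute constant, every randomized scheme that outputs a $(1+\varepsilon)$-approximate clustering of $n$ points must send
$$\Omega\Big(\min\big\{n,\ k\,(\tau/\varepsilon^2)^{r/(r+2)}\big\}\Big)$$
bits, whether or not it uses coresets. A coreset construction based on stratified sampling matches this bound in $k$, $\tau$ and $\varepsilon$ simultaneously, up to logarithms and a polynomial in the total dimension. Both bounds extend to all approximation ratios. For deterministic schemes with a known dominant party, the optimal exponent is $r/2$.

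## 1 Introduction

In vertical federated learning (VFL), $T$ parties hold different features of the same $n$ points in $\mathbb R^d$, and a server wants to train a model on all the features. No party can evaluate the loss of a point alone, so natural schemes communicate something about every point. For vertical $k$-means clustering (VKMC), the constant-factor schemes of Ding et al. [7] have communication linear in $n$.

Huang, Li, Sun and Zhao [11] brought coresets to this setting. They proved an $\Omega(n)$ lower bound for coreset construction on general data. They then assumed that some party is *dominant*, meaning that each squared distance is at most $\tau$ times the squared distance seen by that party. Under this assumption, their importance sampling scheme builds an $\varepsilon$-coreset of size $O(k^2dT\tau\varepsilon^{-2}\log(\tau kT))$ and sends $O(T)$ numbers per sample. They ask whether the size can be reduced.

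Their lower bound does not address this question, since its instances violate the assumption for every finite $\tau$. It also does not apply to schemes that find good centers without building a coreset. We therefore ask:

> *When one party is dominant, how much communication does $k$-means require, and do coresets attain that amount?*

**Our contribution.** Let $r$ be the number of features of the dominant party, and put
$$\theta=\frac{\tau}{\min\{\varepsilon,\varepsilon^2\}},\qquad \Phi(x)=(1+x)^{r/(r+2)}.$$

1. We prove that computing a $(1+\varepsilon)$-approximate solution requires $\Omega(\min\{n,k\Phi(\theta)\})$ bits, for every $\varepsilon>0$ and any number of rounds (Theorem 4.1). When $r\ge\log\theta$ and $\varepsilon\le1$, the factor $\tau/\varepsilon^2$ in [11] is therefore necessary for every method.
2. We construct coresets of size $O(k\Phi(d\theta)\log n)$ (Theorem 4.2). This replaces $k^2$ by $k$ and lowers the exponent of $\tau/\varepsilon^2$. If the dominant party holds one feature, the exponent falls from $1$ to $1/3$.
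3. We show that for deterministic schemes, with fixed $r$, small $\varepsilon$ and a known dominant party, the optimal dependence is $k(\tau/\varepsilon^2)^{r/2}$ (Theorem 5.1).

When $d$ is polylogarithmic, the upper and lower bounds agree up to polylogarithmic factors. We do not determine the dependence on larger $d$ or on $T$.

### 1.1 More related works

**Distributed clustering.** Communication bounds for clustering have mostly been studied when the points are split among machines [4, 6]. In the vertical setting, Shit et al. [14] improved the regression coresets of [11] and treated logistic regression. We know of no earlier lower bound for VKMC under the dominance assumption, nor of an improvement to the upper bound of [11].

**Coresets.** Our constructions start from the ring decompositions of Har-Peled and Mazumdar [9] and Chen [5]. Our deterministic upper bound is the grid construction of [9], run by the dominant party. The use of stratified sampling, and the exponent $r/(r+2)$, go back to Bakhvalov's work on integrating Lipschitz functions [1]. Offline coresets that exploit a small *total* dimension appear in [2, 10].

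**Communication complexity.** Our lower bound rests on the hardness of approximately counting intersections. This is known for Gap-Hamming [3] and for sums of disjointness instances [17]. Following Sawettamalya and Yu [13] and Wang [16], we track the variance that remains given the transcript, one coordinate at a time. A related decomposition appears in [8]. The direct sums in [13, 16] lose $O(1)$ bits per coordinate, and our coordinates are single bits, so we prove the variant we need (Lemma B.1). The new part of the lower bound is the reduction to clustering under the dominance assumption.

## 2 Problem Formulation/Model

**Vertical federated learning model.** The dataset is $X=(x_i)_{i\in[n]}$, with $n\ge 2$ and repetitions allowed. Each point is $x_i=(x_i^{(1)},\dots,x_i^{(T)})\in\mathbb R^d$, and party $j$ holds all the blocks $x_i^{(j)}\in\mathbb R^{d_j}$. The parties exchange messages with a server, which has no input and produces the output. Local computation is free, and randomized schemes may use public coins.

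Coordinates are integers of absolute value at most $\Gamma$. We count the worst-case number of bits, and $\tilde O$ hides factors polylogarithmic in $nd\Gamma$. Charging one unit per number, as [11] does, changes the cost by the word length.

**Definition 2.1 (VKMC).** For a set $C$ of $k$ centers, let $\mathrm{cost}(X,C)=\sum_i\mathrm{dist}(x_i,C)^2$, and let $\mathrm{OPT}$ be its minimum. A $(1+\varepsilon)$-approximate solution is a set $C$ with $\mathrm{cost}(X,C)\le(1+\varepsilon)\mathrm{OPT}$. The server need not assign the points to centers.

**Definition 2.2 (Coreset).** A set $S\subseteq[n]$ with weights $w\ge0$ is an $\varepsilon$-coreset if, for every $C$,
$$\mathrm{cost}(S,C):=\sum_{i\in S}w(i)\,\mathrm{dist}(x_i,C)^2\in(1\pm\varepsilon)\,\mathrm{cost}(X,C).$$

The following is Assumption 5.1 of [11], with the dimension made explicit.

**Assumption 2.3 (Dominant party).** Some party $t$ has $d_t\le r$ and satisfies $\|x_i-x_{i'}\|^2\le\tau\|x_i^{(t)}-x_{i'}^{(t)}\|^2$ for all $i,i'\in[n]$.

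The parameters $r$ and $\tau$ are public, and $\tau\ge2$ throughout.

## 3 A Unified Scheme via Stratified Sampling

This section gives the sampling step behind our randomized upper bounds. Let $\mathcal Q$ be a partition of $[n]$ with a leader $\ell(Q)\in Q$ in each part. For $i\in Q$ put $e_i=x_i-x_{\ell(Q)}$. Given $h\ge0$, call $i\in Q$ *bad* if $|Q|\,\|e_i\|^2>h^2$. Call $\mathcal Q$ *$h$-fine* if $\sum_{i\text{ bad}}\|e_i\|^2\le h^2$.

> **Algorithm 1: Stratified sampling**
>
> **Input:** a partition $\mathcal Q$ of $[n]$.
> 1. Independently for each $Q\in\mathcal Q$, draw a uniform index $i_Q\in Q$.
> 2. Return $S=\{i_Q:Q\in\mathcal Q\}$ with weights $w(i_Q)=|Q|$.

**Theorem 3.1 (Guarantee of Algorithm 1).** *There is an absolute constant $c_0>0$ with the following property. Let $\eta\in(0,1)$ and $\beta\ge1$, and let $\mathcal Q$ be $h$-fine with*
$$h^2\le\frac{c_0\eta^2\beta\,\mathrm{OPT}}{kd\log(2n/\eta)}.$$
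*With probability at least $0.998$, $\mathrm{cost}(S,C)\in(1\pm\eta)\,\mathrm{cost}(X,C)$ for all $C$ with $\mathrm{cost}(X,C)\ge\beta\,\mathrm{OPT}$.*

The proof is in Appendix A. The case $\beta=1$ gives a coreset, and larger $\beta$ handles large approximation ratios. Allowing a small mass of bad indices lets us test a partition cheaply.

## 4 Randomized Schemes for VKMC

We first state the lower bound and then give a matching construction. The proofs are in Appendix B.

**Communication complexity lower bound.**

**Theorem 4.1 (Lower bound for VKMC).** *Let $r\ge1$, $T\ge2$, $\varepsilon>0$ and $n\ge k\ge150$. Suppose a randomized scheme outputs a $(1+\varepsilon)$-approximate solution with probability at least $0.99$ on every dataset satisfying Assumption 2.3. Then it sends*
$$\Omega\big(\min\{n,\ k\,\Phi(\theta)\}\big)$$
*bits, with an absolute implied constant. This holds even if party 1 has $r$ features and is known to be dominant, only one other feature is nonzero, and $\Gamma=\mathrm{poly}(n,r,\tau,1/\varepsilon)$. For $\varepsilon$ below an absolute constant, $k\ge7$ suffices.*

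The exponent arises as follows. The dominant party can place $N$ points in a unit ball at mutual distance about $N^{-1/r}$. Assumption 2.3 then lets a second party shift each of them freely by about $\delta=\sqrt\tau N^{-1/r}$. We arrange for the value of an extra center near this cloud to fluctuate by $\delta\sqrt N$, in a way that takes $\Omega(N)$ bits to predict. The cloud contributes about $N$ to the optimum, so the prediction is needed whenever $\delta\sqrt N\gg\varepsilon N$. This holds up to $N\approx(\tau/\varepsilon^2)^{r/(r+2)}$. Finally, we let $\Theta(k)$ clouds compete for the centers.

**Corollary 4.2 (Lower bound for coresets).** *In the setting of Theorem 4.1, let $\varepsilon\le1/2$. If a scheme sends $\Lambda$ bits and outputs an $\varepsilon$-coreset of size at most $M$ with probability $0.99$, then $\Lambda+M=\Omega(\min\{n,k\Phi(\theta)\})$.*

The size must be counted, because the server can output $S=[n]$ without communication.

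**Communication-efficient coreset construction.** The dominant party can compute a fine partition from its own features. If its identity is unknown, each candidate proposes a partition and the proposals are tested. Set $(\eta,\beta)=(\min\{\varepsilon,1\}/4,\,1)$ if $1+\varepsilon\le2000$, and $(\eta,\beta)=(1/2,\,1+\varepsilon)$ otherwise.

> **Algorithm 2: Stratified coreset construction for VKMC**
>
> The candidates are party $t$ if it is known, and otherwise all parties $j$ with $d_j\le r$.
> 1. Each candidate $j$ computes its local optimal $k$-means cost $\Delta_j$ and sets $h_j^2=c_0\eta^2\beta\Delta_j/(kd\log(2n/\eta))$.
> 2. Using Lemma B.6, it partitions $[n]$ into parts $Q$ with $|Q|\,\mathrm{diam}_j(Q)^2\le h_j^2/\tau$, where $\mathrm{diam}_j$ is the diameter in its own features. It picks leaders arbitrarily.
> 3. If $t$ is unknown, then for each candidate the parties sample indices with probability roughly proportional to $\|e_i\|^2$. The candidate withdraws if a bad index appears.
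> 4. A remaining candidate runs Algorithm 1 and sends $(S,w)$ to the server.

**Theorem 4.3 (Coresets for VKMC).** *Under Assumption 2.3, for every $\varepsilon>0$, Algorithm 2 returns a set of size at most $M=O(k\Phi(d\theta)\log n)$. With probability at least $0.99$, every minimizer of $\mathrm{cost}(S,\cdot)$ is a $(1+\varepsilon)$-approximate solution, and $(S,w)$ is an $\varepsilon$-coreset if $\varepsilon<1$.*

- *If $t$ is known, the algorithm sends one message of $O(M\log n)$ bits.*
- *If $t$ is unknown, it sends $\tilde O(MdT)$ bits.*

*In both cases the server can obtain the solution with $\tilde O(Md)$ further bits.*

**Remark 4.4.** The scheme of [11] retains some advantages. Its size has no $\log n$ factor, and when $t$ is unknown its communication can have a better dependence on $d$. It also transmits no raw features while building the coreset, whereas Step 3 does.

## 5 Deterministic Schemes for VKMC

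The randomized exponent is always below $1$. Without randomness, the exponent grows linearly with $r$.

**Theorem 5.1 (Deterministic complexity of VKMC).** *Fix $r$, let $\varepsilon\le10^{-7}$ and $n\ge k\ge7$, and suppose that Assumption 2.3 holds for a known party.*

- *Every deterministic scheme that outputs a $(1+\varepsilon)$-approximate solution sends $\Omega_r(\min\{n,k(\tau/\varepsilon^2)^{r/2}\})$ bits, under the same restrictions on the instances as in Theorem 4.1.*
- *The dominant party can deterministically compute, from its own features, an $\varepsilon$-coreset of size $O_r(k(\tau/\varepsilon^2)^{r/2}\log n)$ with integer weights.*

The proof, in Appendix C, applies a fooling set argument to the instances used for Theorem 4.1.

## 6 Conclusion and Future Directions

We determined the dependence on $k$, $\tau$ and $\varepsilon$ of the communication complexity of VKMC with a dominant party. In polylogarithmic dimension, coresets are optimal among all schemes up to polylogarithmic factors.

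The dependence on $d$ and $T$ remains open, including whether not knowing the dominant party must cost a factor $T$. It would also be useful to test a partition without revealing raw features.

# Appendix

## A Proof of Theorem 3.1

We use Talagrand's inequality [15]. Let $Y$ have independent coordinates, each confined to an interval of length $b$, and let $\varphi$ be convex and 1-Lipschitz. Then
$$\Pr\big[|\varphi(Y)-\mathrm{Med}\,\varphi(Y)|\ge ub\big]\le4e^{-u^2/4}.$$
Integrating gives $\mathbb E(\varphi(Y)-\mathrm{Med}\,\varphi(Y))^2\le16b^2$. For the Euclidean norm it follows that
$$\Pr\Big[\big|\,\|Y\|-(\mathbb E\|Y\|^2)^{1/2}\big|\ge(u+4)b\Big]\le4e^{-u^2/4}.\tag{1}$$

If $h=0$, every $e_i$ vanishes and the sample is exact. So let $h>0$, which forces $\mathrm{OPT}>0$. Write $F(C)=\mathrm{cost}(X,C)^{1/2}$ and $\hat F(C)=\mathrm{cost}(S,C)^{1/2}$. It suffices to prove $|\hat F/F-1|\le\eta/3$ on the family of $C$ with $F(C)^2\ge\beta\,\mathrm{OPT}$.

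**Reducing to finitely many center sets.** Put $\omega=\eta F(C)/(6\sqrt n)$ and $J=\lceil6\sqrt n/\eta\rceil$. The *type* of $C$ is the vector $(\lfloor\mathrm{dist}(x_i,C)/\omega\rfloor)_{i\in[n]}$. Its entries are at most $J$, so it is determined by the $k$ sets
$$\{(i,l)\in[n]\times[J]:\ \|x_i-c\|^2-l^2\omega^2\ge0\},\qquad c\in C.$$
As $c$ and $\omega$ vary, the defining functions of $(i,l)$ lie in a linear space of dimension at most $d+3$. These sets therefore have VC dimension at most $d+3$. By the Sauer–Shelah lemma there are at most $(nJ+1)^{k(d+3)}$ types.

For two center sets of the same type, the numbers $\mathrm{dist}(x_i,C)/F(C)$ differ by at most $\eta/(6\sqrt n)$. The weights sum to $n$, so the two ratios $\hat F/F$ differ by at most $\eta/6$. Choose one representative of each type occurring in the family. It remains to show $|\hat F-F|\le\eta F/6$ for the representatives.

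**Concentration.** Let $x_i'=x_i-e_i$ for bad $i$, and $x_i'=x_i$ otherwise. Define $F'$ and $\hat F'$ from these points. By the triangle inequality, for all $C$,
$$|F-F'|\le h,\qquad|\hat F-\hat F'|^2\le\sum_Q|Q|\,\|x_{i_Q}-x'_{i_Q}\|^2.$$
The last sum has mean at most $h^2$, so it is at most $1000h^2$ with probability $0.999$.

Fix $C$ and put $Y_Q=\sqrt{|Q|}\,\mathrm{dist}(x'_{i_Q},C)$. Every $x_i'$ with $i\in Q$ lies within $h/\sqrt{|Q|}$ of the leader, so $Y_Q$ lies in an interval of length $2h$. Moreover $\|Y\|=\hat F'(C)$ and $\mathbb E\|Y\|^2=F'(C)^2$. Apply (1) with a union bound over the representatives. With total probability at least $0.998$, all of them satisfy
$$|\hat F-F|=O\big(h\sqrt{kd\log(2n/\eta)}\big).$$
For small enough $c_0$ this is at most $\eta\sqrt{\beta\,\mathrm{OPT}}/6\le\eta F/6$. ∎

## B Omitted Proofs in Section 4

### B.1 A two-party prediction problem

For $0<p\le1/4$, let $\mu$ be the distribution on $\{0,1\}^2$ with $\mu_{11}=p$ and $\mu_{00}=\mu_{01}=\mu_{10}=(1-p)/3$. Define
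$$H=\Big(\sum_{a,b}\mu_{ab}^{-1}\Big)^{-1}=\frac{p(1-p)}{1+8p},\qquad\psi(a,b)=(-1)^{a+b}\frac H{\mu_{ab}}.$$
Then $\mathbb E[\psi\mid a]=\mathbb E[\psi\mid b]=0$, $\ \mathbb E\psi^2=\mathbb E[ab\,\psi]=H$, and $|\psi|\le1$.

Alice holds $a\in\{0,1\}^{mN}$ and Bob holds $b\in\{0,1\}^{mN}$, where the pairs $(a_i,b_i)$ are independent with law $\mu$. Split the indices into consecutive blocks $I_1,\dots,I_m$ of length $N$. Put $\Psi_j=\sum_{i\in I_j}\psi(a_i,b_i)$ and $\sigma^2=\mathbb E\Psi_j^2=NH$.

**Lemma B.1 (Short transcripts explain little variance).** *If $\Pi$ is the transcript of a deterministic protocol that sends at most $\Lambda$ bits, then*
$$\sum_j\mathbb E\big(\mathbb E[\Psi_j\mid\Pi]\big)^2\le12H\sqrt{mN\Lambda}.$$
*In particular, if $\Lambda\le10^{-8}mN$, then*
$$\sum_j\mathbb E\big|\mathbb E[\Psi_j\mid\Pi]\big|\le m\sigma/20.\tag{2}$$

*Proof.* Let $W_i=(\Pi,a_{<i},b_{>i})$. The inputs producing a given transcript form a rectangle. Factoring the conditional probabilities therefore gives two facts.

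- Given $(\Pi,a_{\le i},b_{>i})$, the strings $a_{>i}$ and $b_{\le i}$ are independent.
- The law $\nu$ of $(a_i,b_i)$ given $W_i$ has the form $\nu_{ab}=\alpha_a\alpha'_b\mu_{ab}$.

Fix $j$, and let $\mathcal F_i$ be generated by $(\Pi,b,a_{\le i})$. By the first fact,
$$R_i=\mathbb E\Big[\sum_{l\in I_j,\ l>i}\psi(a_l,b_l)\ \Big|\ \mathcal F_i\Big]$$
is a function of $(\Pi,a_{\le i},b_{>i})$. For $i\in I_j$, consider the martingale difference
$$D_i=\mathbb E[\Psi_j\mid\mathcal F_i]-\mathbb E[\Psi_j\mid\mathcal F_{i-1}]=\psi(a_i,b_i)+R_i-R_{i-1}.$$
Given $W_i$, it has the form $\psi(a_i,b_i)+g(a_i)+g'(b_i)$. Under $\mu$, the function $\psi$ is orthogonal to every $g(a)+g'(b)$. Hence
$$\mathbb E[D_i^2\mid W_i]\ge H\min_{a,b}\nu_{ab}/\mu_{ab}.$$

Let $u_i=|\nu_{10}-\nu_{00}|$ and $v_i=|\nu_{01}-\nu_{00}|$. We claim that this minimum is at least $(\nu_{00}-u_i-v_i)/\mu_{00}$. We may assume $\nu_{00}>u_i+v_i$. The claim is immediate for three of the cells. For the fourth, the second fact gives
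$$\frac{\nu_{11}}{\mu_{11}}=\frac{\nu_{10}\nu_{01}}{\nu_{00}\mu_{00}}\ge\frac{(\nu_{00}-u_i)(\nu_{00}-v_i)}{\nu_{00}\mu_{00}}\ge\frac{\nu_{00}-u_i-v_i}{\mu_{00}}.$$
Since $\mathbb E\nu_{00}=\mu_{00}\ge1/4$, we obtain $\mathbb ED_i^2\ge H(1-4\mathbb Eu_i-4\mathbb Ev_i)$.

Given $b_i=0$, the bit $a_i$ is uniform. Pinsker's inequality (in nats) and independence of the pairs give
$$\tfrac12\mathbb Eu_i^2\le I(a_i;W_i\mid b_i)\le I(a_i;\Pi\mid a_{<i},b).$$
By the chain rule $\sum_i\mathbb Eu_i^2\le2\Lambda$, so $\sum_i\mathbb Eu_i\le\sqrt{2mN\Lambda}$. The same holds for $v_i$, using the chain rule in reverse order. Orthogonality of martingale differences now yields
$$\sum_j\mathbb E\,\mathrm{Var}(\Psi_j\mid\Pi)\ge\sum_i\mathbb ED_i^2\ge m\sigma^2-12H\sqrt{mN\Lambda}.$$
The law of total variance gives the first claim, and Cauchy–Schwarz gives (2). ∎

Write $y^+=\max\{y,0\}$. For $\chi\in\{0,1\}$, the quantity $y^+-\chi y$ equals $|y|$ if $\chi$ is a wrong guess of $\mathbf 1[y>0]$, and equals zero otherwise.

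**Lemma B.2 (Guessing signs).** *Suppose (2) holds and $\sigma\ge1$. For any functions $\chi_j\in\{0,1\}$ of $\Pi$ and any event $\mathcal E$ of probability at least $0.99$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_j(\Psi_j^+-\chi_j\Psi_j)\Big]\ge m\sigma/10.$$

*Proof.* We have $\mathbb E\Psi_j^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|\Psi_j|\ge\sigma/2$, so $\mathbb E\Psi_j^+\ge\sigma/4$. By (2), $\sum_j\mathbb E[\chi_j\Psi_j]\le m\sigma/20$. Restricting to $\mathcal E$ loses at most $\mathbb E[\mathbf 1_{\mathcal E^c}|\Psi_j|]\le\sigma/10$ per block. ∎

### B.2 The hard instances

Alice plays party 1, with $r$ features. Bob plays party 2, with one feature that we call the *height*. All other features are zero and can be dropped from the centers without increasing the cost. Since the server has no input, a scheme yields a two-party protocol of the same length. Its transcript and the public coins determine the output.

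**Sites.** Fix a unit vector $\mathbf u\in\mathbb R^r$. The dataset is a union of at most $k$ nonempty *sites*. Site $s$ lies within distance $R$ of $(o_s,0)$, where $R$ is a public bound. The origins $o_s$ are consecutive multiples of $L\mathbf u$, with $L=10R\sqrt{(1+\varepsilon)n}$.

Let $f_s(c)$ be the optimal cost of site $s$ with $c$ centers. For a solution $C$, let $c_s$ count its centers within $L/5$ of $(o_s,0)$. Since $\mathrm{OPT}\le nR^2$, a $(1+\varepsilon)$-approximate solution has a center within $L/10$ of every point. Such a solution therefore satisfies
$$c_s\ge1,\qquad\sum_sc_s\le k,\qquad\mathrm{cost}(X,C)\ge\sum_sf_s(c_s).\tag{3}$$

**Item sites.** Put $\rho=N^{-1/r}/3$. Take a maximal $\rho$-separated subset of the unit ball of $\mathbb R^r$ among those that are symmetric and contain $0$. The $\rho$-balls around its points cover the unit ball, so it has at least $\rho^{-r}\ge2N+1$ points. For each block we can thus fix vectors $(q_i)_{i\in I_j}$ in the unit ball such that the $2N$ points $\pm q_i$ are $\rho$-separated.

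Block $j$ has two sites, $(j,0)$ and $(j,1)$. Given a parameter $\delta>0$, each $i\in I_j$ contributes four points, in one of two ways.

- *Sparse gadget.* The points are $(o_{j,a_i}\pm q_i,\ \delta b_i)$ and $(o_{j,1-a_i}\pm q_i,\ 0)$. Site $(j,1)$ then consists of the points $(o_{j,1}\pm q_i,\ \delta a_ib_i)$. Site $(j,0)$ has heights $\delta(1-a_i)b_i$.
- *Dense gadget, for $\delta\le1$.* The points are $(o_{j,a_i}\pm q_i,\ \delta(2b_i-1))$ and $(o_{j,1-a_i}\pm q_i,\ -\delta(2b_i-1))$. Site $(j,1)$ then contains the points $(o_{j,1}\pm q_i,\ \delta(-1)^{a_i+b_i})$. We add to it $2N$ copies of the anchor $(o_{j,1}+200\mathbf u,\ -100)$.

In both gadgets, Alice's coordinates depend only on $a$ and Bob's only on $b$.

**Other sites.** A *decoy* of price $\lambda\ge1$ consists of the two points $(o_s,0)$ and $(o_s+\sqrt{2\lambda}\,\mathbf u,0)$. It has $f_s(1)=\lambda$ and $f_s(2)=0$. A *padding site* consists of copies of $(o_s,0)$. Each instance below has a padding site and needs at most $4Nk$ points. If $N\le n/(4k)$, we can therefore pad it to exactly $n$ points.

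**Lemma B.3 (Alice is dominant).** *The instance satisfies Assumption 2.3 for party 1, even with $3\tau/4$ in place of $\tau$, provided that*
$$144\,\delta^2N^{2/r}\le\tau.\tag{4}$$

*Proof.* Two non-anchor points of one item site are at least $\rho$ apart for Alice. Their squared height difference is at most $4\delta^2\le\tau\rho^2/4$, and $1+\tau/4\le3\tau/4$. For any other pair, the height difference is at most $101/199$ times Alice's distance, and $1+(101/199)^2\le3/2\le3\tau/4$. ∎

**Precision.** We argue with real coordinates, which can be rounded as follows. The instances have more than $k$ distinct points, any two at least $\rho$ apart for Alice, so $\mathrm{OPT}\ge\rho^2/2$. Rounding to a grid of mesh $\gamma$ changes each $\mathrm{cost}(X,C)^{1/2}$ by at most $\gamma\sqrt{n(r+1)}$. For $\gamma=1/\mathrm{poly}(n,r,\tau,1/\varepsilon)$, the slack in Lemma B.3 preserves Assumption 2.3. Moreover, a $(1+\varepsilon/2)$-approximation for the rounded instance is a $(1+\varepsilon)$-approximation for the exact one. We use the gadgets only when $\varepsilon\le\tau$, so rescaling gives integer coordinates of polynomial magnitude. Halving $\varepsilon$ affects only the constants in our bounds.

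**Lemma B.4 (Two separated groups).** *Suppose a site is the union of two nonempty groups $B,B'$, each within distance $3$ of its centroid. Suppose the centroids are at distance $D\ge100$, and the sum $V$ of the two 1-means costs is at most $\min\{|B|,|B'|\}D^2/100$. Then*
$$f(1)=V+\frac{|B||B'|}{|B|+|B'|}D^2,\qquad f(2)=V.$$

*Proof.* The first formula is the variance decomposition and needs no hypothesis. Clearly $f(2)\le V$. In an optimal two-center solution, each group therefore has a point within $D/10$ of some center. The whole group is within $D/10+6$ of that center, and every point of the other group is at least $9D/10-6$ from it. So each group is served by a single center, and the cost is at least $V$. ∎

The next lemma shows that decoys turn clustering into sign guessing.

**Lemma B.5 (Pricing the centers).** *Let $m=\lfloor(k-1)/6\rfloor$. Take $2m$ item sites, $2m$ decoys of price $\lambda$, and $k-6m$ padding sites. Suppose every item site has $f_s(2)\le\lambda$. Put*
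$$Y_j=f_{j,1}(1)-f_{j,1}(2)-\lambda,\qquad\chi_j=\mathbf 1[c_{j,1}\ge2].$$
*Then every $(1+\varepsilon)$-approximate solution satisfies $\sum_j(Y_j^+-\chi_jY_j)\le4\varepsilon m\lambda$.*

*Proof.* Let $\phi_s=\min_{c\ge1}(f_s(c)+\lambda c)$. For an item site, $\phi_s\le3\lambda$ and the minimum is attained at $1$ or $2$. For a decoy, $\phi_s=2\lambda$ and it is attained at both. For a padding site, $\phi_s=\lambda$ and it is attained at $1$.

The minimizers of the item sites sum to a number between $2m$ and $4m$. We can choose minimizers for the decoys so that the total over all sites is exactly $k$. Therefore
$$\mathrm{OPT}\le\sum_s\phi_s-\lambda k\le4m\lambda.$$
Together with (3), this gives
$$\sum_s\big(f_s(c_s)+\lambda c_s-\phi_s\big)\le\mathrm{cost}(X,C)-\mathrm{OPT}\le4\varepsilon m\lambda.$$
Every term on the left is nonnegative. The term of site $(j,1)$ equals $Y_j^+$ if $c_{j,1}=1$, and $Y_j^+-Y_j$ if $c_{j,1}=2$. If $c_{j,1}\ge3$ it is at least $Y_j^+-Y_j$, because $3\lambda\ge f_{j,1}(2)+2\lambda$. ∎

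**An estimate for the sparse gadget.** Suppose item site $s$ has $2Z_s$ points at height $\delta$, and put $y_s=Z_s(1-Z_s/N)$. With $V=2\sum_{i\in I_j}\|q_i\|^2\le2N$, the symmetry of the points $\pm q_i$ gives
$$f_s(1)=V+2\delta^2y_s,\qquad f_s(2)\le V.\tag{5}$$
For $s=(j,1)$ write $z=Z_s-pN$. Then $y_s=p(1-p)N+(1-2p)z-z^2/N$. Also $\mathbb Ez^2=p(1-p)N=(1+8p)\sigma^2$ and $\mathbb E[z\Psi_j]=\sigma^2$, so $\mathbb E(z-\Psi_j)^2=8p\sigma^2$. Consequently
$$\mathbb E\big|y_{j,1}-p(1-p)N-\Psi_j\big|\le\sqrt{8p}\,\sigma+2\sqrt3\,p\sigma+p\le5\sqrt p\,\sigma+p.\tag{6}$$

### B.3 Proof of Theorem 4.1

First, $\Omega(k)$ bits are always necessary. For a uniform string $a\in\{0,1\}^k$, give Alice the points $(3l+a_l)\mathbf u$, $l\in[k]$, taking $\mathbf u$ to be a coordinate vector. Repeat one of them as needed, and set all heights to zero. Then $\mathrm{OPT}=0$, and a correct output determines $a$.

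We choose absolute constants in this order: a large $N_0\ge16$, a small $\varepsilon_0$ with $10^{-10}\varepsilon_0^{-2}\ge N_0$, and a small $c_1\le1/4$. Put
$$N=\lfloor c_1\min\{n/k,\ \Phi(\theta)\}\rfloor.$$
If $N<N_0$, the $\Omega(k)$ bound proves the theorem. So assume $N\ge N_0$, which implies $\theta\ge1$.

Each case below has $\delta^2\le C_1\min\{\varepsilon,\varepsilon^2\}N$, with $C_1$ depending only on $\varepsilon_0$. Since $N^{(r+2)/r}\le2c_1\theta$, condition (4) holds once $c_1\le1/(288C_1)$. Each case also has $m=\Omega(k)$.

It thus suffices to rule out a scheme with at most $10^{-8}mN$ bits. Fix its coins so that it succeeds with probability at least $0.99$ on the random instance. Then (2) holds, and the numbers $c_s$ are functions of $\Pi$.

In the first two cases we use the instance of Lemma B.5, check that $\sigma\ge1$, and find $\kappa>0$ such that
$$\mathbb E|Y_j-\kappa\Psi_j|\le\kappa\sigma/20\qquad\text{and}\qquad\kappa\sigma>80\,\varepsilon\lambda.\tag{7}$$
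This gives a contradiction. Indeed, $y\mapsto y^+-\chi y$ is 1-Lipschitz and positively homogeneous. Lemmas B.2 and B.5, with $\mathcal E$ the event of success, therefore give $\kappa m\sigma/10\le4\varepsilon m\lambda+\kappa m\sigma/20$. That is, $\kappa\sigma\le80\varepsilon\lambda$.

**Case 1: $\varepsilon\le\varepsilon_0$ and $N<3/\varepsilon^2$.** Replace $N$ by $\min\{N,\lfloor10^{-10}\varepsilon^{-2}\rfloor\}$ throughout. This loses only a constant factor and keeps $N\ge N_0$. Use the dense gadget with
$$p=1/4,\qquad\delta=10^5\varepsilon\sqrt N\le1,\qquad\lambda=5\cdot10^4N.$$
Here $\psi=(-1)^{a+b}/4$ and $\sigma=\sqrt N/4\ge1$. Every item site has $f_s(2)\le4N\le\lambda$.

Let $\xi_j=4\Psi_j/N$ be the average of $(-1)^{a_i+b_i}$ over $I_j$. Apply Lemma B.4 to the anchors and the remaining points of site $(j,1)$, for which $V\le4N$ and $D\ge200$. It gives
$$f_{j,1}(1)-f_{j,1}(2)=N\big(200^2+(100+\delta\xi_j)^2\big).\tag{8}$$
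Hence $Y_j=800\delta\Psi_j+16\delta^2\Psi_j^2/N$. Take $\kappa=800\delta$. Then $\mathbb E|Y_j-\kappa\Psi_j|=\delta^2$ and $\kappa\sigma=200\delta\sqrt N=400\varepsilon\lambda$, so (7) holds.

**Case 2: $\varepsilon\le\varepsilon_0$ and $N\ge3/\varepsilon^2$.** Use the sparse gadget with
$$pN=(200\varepsilon)^{-2},\qquad\delta^2=200/p,\qquad\kappa=2\delta^2,\qquad\lambda=\kappa p(1-p)N.$$
Then $p\le10^{-5}$ and $\sigma\ge\sqrt{pN}/2\ge1$. Also $f_s(2)\le2N\le400(1-p)N=\lambda$ for every item site. The second part of (7) holds because $\kappa\sigma/\lambda\ge1/(2\sqrt{pN})=100\varepsilon$.

By (5),
$$Y_j=\kappa\big(y_{j,1}-p(1-p)N\big)+\big(V-f_{j,1}(2)\big).$$
The last term lies in $[0,2N]$. If $pN/2\le Z_{j,1}\le2pN$, both height levels contain at least $pN$ points, and the term vanishes by Lemma B.4. By Chebyshev's inequality this condition fails with probability at most $4/(pN)$. So the term has mean at most $8/p=\kappa/50$. With (6), we obtain
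$$\mathbb E|Y_j-\kappa\Psi_j|\le\kappa\big(5\sqrt p\,\sigma+p+1/50\big)\le\kappa\sigma/20,$$
which is the first part of (7). Cases 1 and 2 need only $k\ge7$.

**Case 3: $\varepsilon>\varepsilon_0$.** Decoys would make the optimum too large here, so we omit them. Take $m=2\lfloor(k-1)/7\rfloor\ge38$ blocks and $k-7m/2\ge1$ padding sites. Use the sparse gadget with
$$p=\frac1{4N},\qquad\delta^2=200(1+\varepsilon)N.$$
Then $\sigma\le1/2$ and $\Pr[Z_{j,1}\ge1]\le1/4$.

Let $\mathcal E$ be the event that the scheme succeeds and at most $m/2$ blocks have $Z_{j,1}\ge1$. By Hoeffding's inequality, $\Pr[\mathcal E]\ge0.99-e^{-m/8}\ge0.98$. On $\mathcal E$ there are enough centers to give one to every nonempty height level of every site, so $\mathrm{OPT}\le4mN$.

For each item site put $\iota_s=\mathbf 1[c_s=1]$. On $\mathcal E$, the $2m$ item sites share at most $7m/2$ centers and each gets at least one, so $\sum_s\iota_s\ge m/2$. By (3) and (5), we also have $2\delta^2\sum_s\iota_sy_s\le4(1+\varepsilon)mN$, that is, $\sum_s\iota_sy_s\le m/100$. Therefore
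$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_s\iota_s\big(\tfrac14-y_s\big)\Big]\ge0.98\Big(\frac18-\frac1{100}\Big)m>0.11\,m.\tag{9}$$

We now bound the same expectation from above, writing $o(1)$ for terms that vanish as $N\to\infty$. A site $(j,0)$ has $y_s\ge1/2$ unless $Z_s\in\{0,N\}$. Since $Z_s\sim\mathrm{Bin}(N,(1-p)/3)$, such a site contributes at most $o(1)$. By (6), a site $(j,1)$ contributes at most
$$-\mathbb E[\mathbf 1_{\mathcal E}\,\iota_{j,1}\Psi_j]+o(1)\le\mathbb E\big|\mathbb E[\Psi_j\mid\Pi]\big|+\sqrt{0.02}\,\sigma+o(1).$$
By (2), the total is at most $(0.025+0.071+o(1))m$. For large enough $N_0$ this contradicts (9). ∎

*Proof of Corollary 4.2.* The proof above applies to any two-party protocol whose transcript and public coins determine the centers. In its instances, each point is determined by its index and at most two input bits. After running a coreset scheme, Alice and Bob both know $S$. If $|S|\le M$, they reveal its points with at most $2M$ further bits. A minimizer of $\mathrm{cost}(S,\cdot)$ then has approximation ratio at most $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. Apply the bound with $4\varepsilon$ in place of $\varepsilon$. ∎

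### B.4 Proof of Theorem 4.3

**Lemma B.6 (Local partition).** *Let $n$ points in $\mathbb R^r$ have optimal $k$-means cost $\Delta>0$. Let $g>0$ and $K=k(1+\lceil\log_2n\rceil)$. The points can be partitioned into at most $73K\,\Phi(5\Delta/(Kg^2))$ parts $Q$ with $|Q|\,\mathrm{diam}(Q)^2\le g^2$.*

*Proof.* Put $\rho_0=\sqrt{\Delta/n}$. Split each optimal cluster into the points within $\rho_0$ of its center and, for each $l\ge1$, the points at distance in $(2^{l-1}\rho_0,2^l\rho_0]$. No distance exceeds $\sqrt n\rho_0$. Allowing empty rings, we obtain exactly $K$ rings $P$, whose outer radii $\rho_P$ satisfy
$$\sum_P|P|\rho_P^2\le n\rho_0^2+4\Delta=5\Delta.\tag{10}$$

For a ring $P$, put $A_P=|P|\rho_P^2/g^2$ and $\zeta=3(1+A_P)^{-1/(r+2)}$. By the volumetric covering bound, $P$ splits into at most $(3/\zeta)^r=\Phi(A_P)$ cells of diameter at most $2\zeta\rho_P$. Cut each cell into groups of size
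$$\max\big\{1,\lfloor g^2/(4\zeta^2\rho_P^2)\rfloor\big\}\ge g^2/(8\zeta^2\rho_P^2),$$
with at most one smaller group per cell. Every group satisfies the required inequality; singletons do so because they have diameter zero. The number of groups is at most $\Phi(A_P)+8\zeta^2A_P\le73\Phi(A_P)$. Summing over $P$ and using (10) and the concavity of $\Phi$ proves the lemma. ∎

*Proof of Theorem 4.3.* **Size.** If $\varepsilon<n^{-2}$, then $\Phi(\theta)\ge n$ and the size bound is trivial. Otherwise $\log(2n/\eta)=O(\log n)$. Since $\eta^2\beta=\Theta(\min\{\varepsilon,\varepsilon^2\})$, Lemma B.6 with $g^2=h_j^2/\tau$ gives $O(k\Phi(d\theta)\log n)$ parts. If $\Delta_j=0$, candidate $j$ instead uses its at most $k$ classes of identical local points. We may take $M\le n$.

**Known dominant party.** By Assumption 2.3, the partition of party $t$ has no bad index, so it is $h_t$-fine. Its message consists of at most $M$ indices and $M$ integer weights.

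**Unknown dominant party.** We use the streaming $\ell_2$-sampler of Monemizadeh and Woodruff [12] in the following form. Let a nonzero vector $v$ of length at most $U$ be given by $\mathrm{poly}(U)$ integer updates of magnitude at most $U$. In one pass and with $\mathrm{polylog}(U)$ bits of memory, the sampler returns each coordinate $l$ with probability at least $v_l^2/(2\|v\|^2)-U^{-3}$. We take $U=8nd\Gamma$.

To test candidate $j$, the server collects the full coordinates of its leaders and forwards them to it. This costs $\tilde O(Md)$ bits. The $n\times d$ matrix with rows $e_i$ is now a sum of matrices, each known to a single party: every party supplies its own features, and candidate $j$ supplies the negated leaders. The parties run the sampler on this matrix by passing its memory through the server, at a cost of $\tilde O(T)$ bits. If the sampled entry lies in row $i$, then $x_i$ is sent to candidate $j$, which checks whether $i$ is bad.

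The indices that are not bad contribute at most $Mh_j^2$ to $\sum_i\|e_i\|^2$. If the partition is not $h_j$-fine, the bad indices contribute more than $h_j^2$. Each run then finds a bad index with probability at least
$$\frac1{2(M+1)}-ndU^{-3}\ge\frac1{4(M+1)}.$$
After $O(M\log T)$ independent runs per candidate, all candidates whose partitions are not fine have withdrawn, with probability at least $0.999$. Party $t$ never withdraws. Since $T\le d$, the total cost is $\tilde O(MdT)$ bits.

**Correctness.** Projecting an optimal solution onto the features of party $j$ shows that $\Delta_j\le\mathrm{OPT}$. So Theorem 3.1 applies to the chosen partition.

If $1+\varepsilon\le2000$, we obtain an $\eta$-coreset, and its minimizers have approximation ratio at most $(1+\eta)/(1-\eta)\le1+\varepsilon$.

If $1+\varepsilon>2000$, every $C$ with $\mathrm{cost}(X,C)>(1+\varepsilon)\mathrm{OPT}$ has $\mathrm{cost}(S,C)>1000\,\mathrm{OPT}$. The sample is unbiased, so a fixed optimal solution has sample cost at most $1000\,\mathrm{OPT}$ with probability $0.999$. Every minimizer of the sample cost is then $(1+\varepsilon)$-approximate.

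The total failure probability is at most $0.004$. Finally, the server collects the sampled points with $\tilde O(Md)$ bits and minimizes $\mathrm{cost}(S,\cdot)$. ∎

## C Omitted Proofs in Section 5

*Proof of Theorem 5.1.* **Lower bound.** Use the instance of Lemma B.5 with the dense gadget and
$$\delta=10^6\varepsilon,\qquad N=\Big\lfloor\min\Big\{\frac n{4k},\ \Big(\frac\tau{144\delta^2}\Big)^{r/2}\Big\}\Big\rfloor,\qquad\lambda=(5\cdot10^4+150\delta)N.$$
Condition (4) holds. If $N<16$, the $\Omega(k)$ bound from Section B.3 suffices, so assume $N\ge16$.

Identity (8) holds for every input $(a,b)$, and gives
$$Y_j=\delta N\big(200\xi_j-150+\delta\xi_j^2\big),\qquad|Y_j|\le350\,\delta N.$$
By Lemma B.5, a correct output satisfies
$$\sum_j(Y_j^+-\chi_jY_j)\le4\varepsilon m\lambda\le\delta mN/4.\tag{11}$$

By the Gilbert–Varshamov bound, there is a code in $\{0,1\}^{mN}$ of size $2^{\Omega(mN)}$ and minimum distance at least $mN/4$. Suppose that two distinct codewords $a,b$ give the same transcript on the inputs $(a,a)$ and $(b,b)$. Then $(a,b)$ gives that transcript too, and hence the same values $\chi_j$.

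On $(a,a)$ we have $\xi_j=1$ and $Y_j\ge50\delta N$ for all $j$. By (11), at most $m/200$ of the $\chi_j$ are zero. On $(a,b)$ the average of the $\xi_j$ is at most $1/2$, so $\sum_jY_j\le-49\delta mN$. On this input, the left side of (11) is therefore at least
$$-\sum_j\chi_jY_j\ge\Big(49-\frac{350}{200}\Big)\delta mN,$$
which contradicts (11). So all codewords give different transcripts, and the scheme sends $\Omega(mN)$ bits.

**Upper bound.** If $\Delta_t=0$, then by Assumption 2.3 the classes of identical local points give an exact coreset of size at most $k$. Otherwise party $t$ forms the $K$ rings from the proof of Lemma B.6. With $\zeta=\varepsilon/(15\sqrt\tau)$, it splits each ring $P$ into at most $(3/\zeta)^r$ cells of local diameter at most $2\zeta\rho_P$. It keeps one point of each nonempty cell, weighted by the size of the cell.

By Assumption 2.3 and (10), moving every point to its representative has total squared displacement at most $20\tau\zeta^2\Delta_t\le(\varepsilon/3)^2\,\mathrm{OPT}$. By the triangle inequality, every $\mathrm{cost}(X,C)^{1/2}$ changes by a factor within $1\pm\varepsilon/3$. The result is an $\varepsilon$-coreset of size at most $K(45\sqrt\tau/\varepsilon)^r$. ∎
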